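\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theore}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Complexity of Superposition Coding:\\ Under LWE, Efficient Decoding Does Not Imply Efficient Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Superposition coding solves the Wyner-Ziv problem with two independent codes, provided that the encoder can quant over the one that serves as a channel code. We show that, under the learning with errors (LWE) assumption, an efficient decoder does not make this possible. Any efficient code for an additive channel on a finite cyclic group can be turned, at vanishing cost in rate, into a nonlinear code that is publicly encodable and decodable in polynomial time, but useless to every polynomial-time quantizer. Superposed with any trellis code whose memory obeys a prescribed sublinear bound, it needs the full rate of coding without side information. For binary sources, at distortions that need no time-sharing, such a code can nevertheless approach the Wyner-Ziv bound in subexponential time. For Gaussian sources and a second code of bounded power, we obtain a similar obstruction with lattices under the short integer solution assumption. Without any assumption, we show that the black-box use of a length-$n$ code with a small gap $\epsilon$ to capacity costs $2^{\epsilon n+o(n)}$ calls in the worst case. Finally, we show that our finite-alphabet separation is impossible unless one-way functions exist.
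\end{abstract}

\section{Introduction}
A sensor or a video encoder often has to describe its data to a receiver that already holds a correlated signal. In these applications the transmitter is the device with little computing power, so the cost of encoding matters as much as the rate.

The best rates were determined by Slepian and Wolf \cite{sw} for lossless reconstruction and by Wyner and Ziv \cite{wz} for lossy reconstruction. In the lossy case they are attained by nested linear and lattice codes \cite{zse}, by compound sparse-graph codes \cite{wm} and, with fast algorithms, by nested polar codes \cite{ku}. In all of these, the quantizer and the channel code are designed together.

Following the dirty paper scheme of Bennatan et al.~\cite{bbcs}, Cappellari \cite{cap} showed that two \emph{independent} codes suffice. The source is approximated by the sum of a word of a channel code $\C_0$ and a word of a source code $\C_1$, and only the second word is sent. One could then hope to take the best available channel code for $\C_0$ and a trellis code for $\C_1$. The difficulty, raised in \cite{cap} and met again in \cite{wei}, is that the encoder must quantize over $\C_0$, whereas a practical decoder is only known to work near a codeword.

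This leads to a basic question about the duality between source and channel coding \cite{pcr}. \emph{If a code can be efficiently decoded at capacity, can it be efficiently used as a quantizer?} The closest result we know is due to Gupta and Verd\'u \cite{gv}, who showed that the decoder of a capacity-achieving code may fail when it is used, unchanged, as a compressor. That does not exclude another algorithm for the same codebook. Finding a nearest codeword is NP-hard for general linear codes \cite{bmt} and for Reed-Solomon codes \cite{gva}, and decoding the latter at a large radius is as hard as computing certain discrete logarithms \cite{cw}. These results do not concern a random source and a capacity-achieving code over a fixed alphabet.

We answer the question in the negative under a standard cryptographic assumption, and we determine the cost of a general-purpose encoder.
\begin{itemize}
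\item Under LWE, every efficient code for additive noise on $\Z_g$ can be modified, with no asymptotic loss as a channel code, so that no polynomial-time algorithm finds a codeword appreciably closer to the source than a blind guess. Moreover, the modified code saves no rate in superposition with any trellis code whose memory is within a prescribed sublinear bound (Theorem~\ref{t:main}). The modified code is nonlinear.
\item For Gaussian sources, under the short integer solution (SIS) assumption, the same failure occurs with a lattice and any $\C_1$ of bounded power (Theorem~\ref{t:gauss}).
\item Every code over $\Z_g$ with gap $\epsilon<1/4$ to capacity has a superposition encoder that makes $2^{\epsilon n+o(n)}$ calls to its channel encoder and decoder, with a rate loss that can be made to vanish with $\epsilon$ (Theorem~\ref{t:ach}). For small $\epsilon$, no black-box method has a better exponent, whatever $\C_1$ is (Theorem~\ref{t:bb}).
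\item If one-way functions do not exist, then for efficient codes this encoder can be run in polynomial time at infinitely many block lengths (Theorem~\ref{t:owf}). Hence the first result needs a cryptographic assumption.
\end{itemize}

Several of our tools come from elsewhere. A rounded matrix product becomes lossy when the matrix is replaced by LWE samples \cite{akpw}. Hiding a coordinate projection in such a matrix is the idea behind trapdoor hashing \cite{tdh} and its use for correlation intractability \cite{bkm}. Masks sent in a short control block, and hash functions inside codes, have been used against computationally bounded channels \cite{gs,siw}. Our positive results rest on Marton's coupling \cite{marton}; an algorithmic form of the underlying concentration of measure is given in \cite{emm}.

Section~\ref{s:review} recalls the scheme and defines efficiency. Section~\ref{s:contrib} proves the separation and treats binary and Gaussian sources. Section~\ref{s:issues} examines what a general-purpose implementation can do, and Section~\ref{s:concl} concludes.

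\section{Superposition Coding for Wyner-Ziv Coding}\label{s:review}
Fix $g\geq2$ and let $\G=\Z_g$. The source $X$ and the side information $Y$ are memoryless and satisfy
\[
X=Y+Z ,
\]
where $Y$ is uniform on $\G$ and $Z$ is independent of $Y$, with a non-uniform law. Thus $X$ is uniform and independent of $Z$. Distortion is relative Hamming distance, and logarithms are in base $2$.

For $0<D<1-1/g$, let $d$ be the law with mass $1-D$ at zero and $D/(g-1)$ at every other symbol. Without side information, the rate-distortion function is
\[
R(D)=\log g-H(d).
\]
We take $D$ and the law of $Z$ to be rational, and we ignore the exponentially small errors made in sampling with random bits. We write $d^n$ for the product law. The quantity $\log(1/d^n(z))$ is an increasing affine function of the weight of $z$, equal to $nH(d)$ at weight $nD$.

The encoder of \cite{cap} decomposes the source word as
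\[
x=c_0+c_1+\hat z,\qquad c_0\in\C_0,\quad c_1\in\C_1,
\]
and describes $c_1$. The receiver decodes $c_0$ from
\[
y-c_1=c_0+(\hat z-z)
\]
and outputs $c_0+c_1$. Let $\nu$ be the law of $\hat Z-Z$, where $\hat Z\sim d$ is independent of $Z$. The additive channel with noise $\nu$ has capacity $C=\log g-H(\nu)>0$. With random codes the scheme achieves
\[
R^\ast(D)=R(D)-C=H(\nu)-H(d).
\]
The whole benefit of the side information is therefore the rate of $\C_0$.

A \emph{family} of channel codes has, for each $n$, a code of length $n+o(n)$. We neglect the $o(n)$ except in the construction below. The code has an encoder $f$ on the indices $\{1,\dots,M\}$ and a decoder $\varphi$. Both may depend on a random \emph{key}, which is known to everybody. We require that the error probability on the channel with noise $\nu$, averaged over key and index, tends to zero, and that $(\log M)/n$ tends to a limit $C-\epsilon$. We call $\epsilon$ the \emph{gap}. The family is \emph{efficient} if the key, $f$ and $\varphi$ are computed in polynomial time. Efficient families of gap zero are given by concatenation \cite{forney} and, for $g=2$, by polar codes \cite{gx}.

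A \emph{trellis code with $\mu$ state bits} is a deterministic polynomial-time program that reads the message once, bit by bit, and writes $c_1$ from left to right. Between consecutive output symbols it remembers only the current position and a state of $\mu$ bits. The number of bits read may vary, and the rate is its expectation divided by the block length. This covers fixed-rate and variable-rate trellis-coded quantizers and products of block codes. We allow $2^\mu$ to be far larger than any number of states that can be searched.

A \emph{superposition encoder} works in two steps. From the key of $\C_0$, it first designs the program of $\C_1$. It is then given $x$, and it outputs a message and the index of $c_0$. Its distortion is the expected relative weight of $x-c_0-c_1$. It is \emph{efficient} if both steps take probabilistic polynomial time.\footnote{Asking for the index of $c_0$ costs nothing when the receiver is efficient. An encoder that produces only the message can draw $y$ from its conditional law given $x$ and run the receiver.}

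\section{Superposition Coding with an Efficient Encoder}\label{s:contrib}
Throughout, $\lambda=\lceil\sqrt n\,\rceil$ and $q=gn^3$. Let $\chi$ be the centered Gaussian of variance $n$, rounded to an integer and conditioned to lie in $[-n,n]$.

\emph{LWE assumption}: Let $A\in\Z_q^{\lambda\times n}$ and $s\in\Z_q^{1\times\lambda}$ be uniform, and let $e\sim\chi^n$, all independent. No probabilistic polynomial-time test distinguishes $(A,sA+e)$ from a uniform pair with non-negligible advantage.

This is LWE with a polynomial modulus. It follows from the quantum hardness of approximating standard worst-case lattice problems within polynomial factors \cite{regev,prs}. By changing one row at a time, it implies the same statement for $(A,SA+E)$, where $S$ and $E$ consist of at most $n$ independent rows distributed as $s$ and $e$.

Let $\mu=\mu(n)=o(n)$ be computable in time polynomial in $n$, and put
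\[
\ell=\Big\lceil\sqrt{n\max(\mu,n^{2/3})}\,\Big\rceil,\qquad k=\lfloor n/\ell\rfloor .
\]
Then
\begin{equation}
\ell=o(n),\qquad \mu+\lambda\log q=o(\ell).\label{e:par}
\end{equation}
Cut the first $k\ell$ coordinates into $k$ consecutive \emph{windows} of length $\ell$. Write $u_{[t]}=\Pi_t u$ for the restriction of $u$ to window $t$, where $\Pi_t$ is a $0/1$ matrix. For $a\in\Z_q$, represented in $\{0,\dots,q-1\}$, let $\langle a\rangle=\lfloor a/n^3\rfloor\in\G$. We apply this rounding to vectors entrywise. It satisfies
\begin{equation}
\langle a+n^3j\rangle=\langle a\rangle+j\qquad(j\in\G).\label{e:round}
\end{equation}

Start from any efficient family of length $n$, the \emph{base code}. Add to its key a uniform matrix $B\in\Z_q^{\ell\times n}$ and an independent uniform vector $b\in\Z_q^\ell$. A codeword of $\C_0$ is obtained from a base codeword $u$, read as a vector in $\{0,\dots,g-1\}^n$, as follows.
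\begin{enumerate}
\item Compute the mask $r=\langle Bu+b\rangle\in\G^\ell$.
\item Add $r$ to every window of $u$.
\item Append an encoding of $r$ by an efficient code of length $O(\ell)$ with vanishing error probability \cite{forney}.
\end{enumerate}
The length of $\C_0$ is $N=n+O(\ell)$.

\begin{theore}\label{t:main}
The family $\C_0$ is efficient and has the same gap as the base code. Under the LWE assumption, every efficient superposition encoder for $\C_0$ that uses a trellis code with $\mu$ state bits and has distortion at most $D+o(1)$ has rate
\[
R_1\geq R(D)-o(1).
\]
This holds along any infinite set of values of $n$, and for every rational $D\in(0,1-1/g)$, not only the one that defines $\nu$.
\end{theore}

\emph{Proof}: To decode $\C_0$, recover $r$ from the appended block, subtract it from the windows, and run the base decoder. The mask is uniform because $b$ is, so both decoding steps have vanishing error probability. The number of indices is unchanged and $N/n\to1$. This proves the first claim.

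Suppose that the second claim fails. Then there is a rational $\eta>0$ such that, along an infinite set of values of $n$, the distortion is at most $D+o(1)$ and $R_1\leq R(D)-3\eta$. We turn the encoder into a test for LWE. The test hides in the key one window on which $\C_0$ takes very few values.

The test receives $(A,B')$, where $B'\in\Z_q^{\ell\times n}$ is either uniform or equal to $SA+E$. It draws $t$ uniformly from $\{1,\dots,k\}$ and sets
\[
B=B'-n^3\Pi_t .
\]
It draws $b$ and the rest of the key, and lets the encoder design $\C_1$. It then draws a uniform $x$, runs the encoder, and computes $c_0$, $c_1$ and $\hat z=x-c_0-c_1$. Let $L_t$ be the number of message bits read while window $t$ of $c_1$ is written. The test accepts if
\begin{equation}
\Phi\triangleq L_t+\log\frac1{d^\ell(\hat z_{[t]})}\leq\ell(\log g-\eta).\label{e:test}
\end{equation}

Suppose first that $B'$ is uniform. Then the key has its correct law and is independent of $t$. So $t$ is independent of the whole run of the encoder. Averaging over $t$, and using $N/k=\ell(1+o(1))$, gives
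\[
\E\,\Phi\leq\ell\big(R(D)-3\eta+H(d)+o(1)\big)\leq\ell(\log g-2\eta)
\]
for large $n$. Since $\Phi\geq0$, Markov's inequality shows that the test accepts with probability at least $\eta/\log g$.

Suppose now that $B'=SA+E$. By (\ref{e:round}), the mask of any base codeword $u$ is
\[
r=\langle SAu+Eu+b\rangle-u_{[t]} .
\]
The corresponding word of $\C_0$ therefore equals $\langle SAu+Eu+b\rangle$ on window $t$. As $\|Eu\|_\infty\leq gn^2$, this restriction lies in
\[
\mathcal L=\{\langle Sv+b+w\rangle: v\in\Z_q^\lambda,\ \|w\|_\infty\leq gn^2\},
\]
where $w$ ranges over integer vectors. Fix $S$ and $v$. The entries of $Sv+b$ are independent and uniform. For $n>2g$, as $w$ varies, each rounded entry takes two values with probability $2g/n$ and one value otherwise. Hence
\begin{equation}
\E|\mathcal L|\leq q^\lambda(1+2g/n)^\ell\leq e^{2g}q^\lambda .\label{e:list}
\end{equation}

Condition on everything drawn before $x$. This fixes $t$, $\mathcal L$ and the program of $\C_1$, and leaves $x_{[t]}$ uniform. Call a \emph{candidate} a triple made of a word of $\mathcal L$, a state at the start of window $t$, and a bit string that the program can read during the window from that state. A candidate determines a reconstruction $\hat x\in\G^\ell$ of the window and a string length $L$. The output of the encoder always yields a candidate.

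For a fixed candidate, (\ref{e:test}) reads
\[
2^{-L}d^\ell(x_{[t]}-\hat x)\geq g^{-\ell}2^{\eta\ell}.
\]
Since $\E\,d^\ell(x_{[t]}-\hat x)=g^{-\ell}$, this has probability at most $2^{-L}2^{-\eta\ell}$. The strings read from a given state form a prefix-free set, so their weights $2^{-L}$ sum to at most one. By the union bound and (\ref{e:list}), the test accepts with probability at most
\[
e^{2g}q^\lambda\,2^{\mu}\,2^{-\eta\ell},
\]
which tends to zero by (\ref{e:par}).

The test thus has constant advantage for infinitely many $n$, contrary to the assumption.\hfill$\blacksquare$

The test runs the encoder only once. The theorem therefore also covers polynomial-size circuits, or quantum encoders, if LWE is assumed hard for them.

We show next that the obstruction is purely computational: with more time, every near-capacity code works. The first step moves the source to a nearby word that is distributed like a channel output. A \emph{next-symbol sampler} for a law $P$ on $\G^n$ takes a prefix $v^{i-1}$ and returns a sample of $P(\cdot\,|\,v^{i-1})$.

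\begin{lemma}\label{l:move}
Let $H(P)\geq n(\log g-\gamma)$. With $n^2$ calls to a next-symbol sampler and polynomial extra time, one can map a uniform $x\in\G^n$ to a word $v\sim P$ such that $x-v$ has expected relative weight at most $\sqrt\gamma+\sqrt{g/n}$.
\end{lemma}

\emph{Proof}: Given $v^{i-1}$, draw $n$ samples of the next symbol and let $\hat P$ be their empirical law. Generate $v_i$ from $x_i$ by the maximal coupling of the uniform law with $\hat P$. Given the past and the samples, $v_i$ has law $\hat P$, whose mean is $P(\cdot\,|\,v^{i-1})$. Hence $v\sim P$.

The expected total variation distance between $\hat P$ and its mean is at most $\sqrt{g/n}$. The inequalities of Pinsker and Jensen then give
\[
\Pr(v_i\neq x_i)\leq\sqrt{\log g-H(V_i|V^{i-1})}+\sqrt{g/n}.
\]
Average over $i$, and use concavity and the chain rule.\hfill$\blacksquare$

Let $h$ be the binary entropy and $\psi(\alpha)=h(\alpha)+\alpha\log(g-1)$.

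\begin{theore}\label{t:ach}
Let $\C_0$ be any family with gap $\epsilon<1/4$, and let $\delta>0$. There are a trellis code $\C_1$ with $O(\log n)$ state bits, drawn independently of $\C_0$, and a superposition encoder with distortion $D+o(1)$ and, for large $n$, rate
\[
R_1\leq R^\ast(D)+\psi(\sqrt\epsilon)+\delta .
\]
The encoder takes $2^{\epsilon n+o(n)}$ steps, where a call to $f$ or $\varphi$ counts as one step. With one call to $\varphi$, the receiver recovers $c_0$ with probability $1-o(1)$.
\end{theore}

\emph{Proof}: Outside a set of keys of vanishing probability, the error probability of $\C_0$ is $o(1)$. We fix such a key. The other keys contribute $o(1)$, because the rate and distortion below are always bounded.

\emph{Choice of $c_0$.} Let $I$ be a uniform index, let $\xi\sim\nu^n$ be independent of it, and let $V=f(I)+\xi$. Put $\theta=2^{-nH(\nu)+n^{2/3}}$. The event
\[
F=\{\varphi(V)=I,\ \nu^n(\xi)\leq\theta\}
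\]
has probability $1-o(1)$. Let $P$ be the law of $V$ given $F$. Define $a(v)=\nu^n(v-f(\varphi(v)))/\theta$ if this is at most one, and $a(v)=0$ otherwise. Then
\[
P(v)=\Gamma g^{-n}a(v),\qquad \Gamma=\frac{g^n\theta}{M\Pr(F)}=2^{\epsilon n+o(n)} .
\]
In particular, $H(P)\geq n(\log g-\epsilon-o(1))$.

To sample the symbol after a prefix $v^i$, complete the prefix uniformly, accept the word $v$ with probability $a(v)$, and repeat until acceptance. A trial succeeds with probability $P(v^i)g^i/\Gamma$. Averaged over $v^i\sim P$, the expected number of trials is at most $\Gamma$.

Apply Lemma~\ref{l:move} with this sampler. If more than $2n^3g^n\theta/M$ trials are needed in total, which has probability $O(1/n)$, stop and take $v=x$. Set
\[
c_0=f(\varphi(v)),\qquad e=v-c_0,\qquad s=x-v .
\]
We have obtained two properties:
\begin{itemize}
\item[(i)] the law of $(\varphi(v),e)$ is within $o(1)$ of that of $(I,\xi)$ in total variation;
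\item[(ii)] $s$ has expected relative weight at most $\sqrt\epsilon+o(1)$.
\end{itemize}

\emph{Choice of $c_1$.} Let $R'=R^\ast(D)+\delta/3$. Draw a list of $2^{\lceil mR'\rceil}$ words of length $m$, with independent symbols distributed as $-Z$. Adding noise $d$ to such a symbol gives output law $\nu$ and mutual information $R^\ast(D)<R'$. By the soft covering lemma \cite{cuff}, there is a $\zeta>0$ such that, for large $m$, a uniform word of the list plus noise $d^m$ is within $2^{-\zeta m}$ of $\nu^m$ in expected total variation. Take $m=\lceil(2/\zeta)\log n\rceil$, so that the list has polynomial size.

Cut $e$ into blocks of length $m$. For each block, draw a word of the list from its posterior law, given that the word plus noise $d^m$ equals the block. In a last incomplete block, draw the noise directly and record the difference verbatim. This writes $e=c+\hat z$. The errors of all blocks add up to at most $1/n$. So, by (i), the pair $(\varphi(v),\hat z)$ is within $o(1)$ of a uniform index and an independent word of law $d^n$.

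Put $c_1=c+s$. Then $x=c_0+c_1+\hat z$, and the distortion is $D+o(1)$.

Choose a rational $\alpha\in(\sqrt\epsilon,1/2)$ with $\psi(\alpha)\leq\psi(\sqrt\epsilon)+\delta/3$. For each block, the message contains the position of its word in the list and a description of the block of $s$. The description uses the Shannon code for the memoryless law with mass $1-\alpha$ at zero and equal masses elsewhere. By (ii), the rate is at most $R'+\psi(\alpha)+o(1)$. Reconstruction stores one block at a time, which takes $O(\log n)$ bits.

\emph{Decoding.} The word $z$ is independent of $x$, and hence of everything computed by the encoder. So $(\varphi(v),\hat z-z)$ is within $o(1)$ of $(I,\xi)$. Therefore $\varphi(y-c_1)=\varphi(v)$ with probability $1-o(1)$.\hfill$\blacksquare$

\subsection{Binary Sources}
Let $g=2$, and let $Z$ be Bernoulli with parameter $p<1/2$. Writing $p\ast D=p(1-D)+D(1-p)$, we have
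\[
R(D)=1-h(D),\qquad R^\ast(D)=h(p\ast D)-h(D).
\]
The second expression is the Wyner-Ziv function for $D\leq D'$, where $D'$ is the point of contact of its tangent through $(p,0)$ \cite{wz}.

Apply the construction to a base code of gap zero, with $\mu=\lceil n/\log n\rceil$. The resulting $\C_0$ achieves the capacity of the binary symmetric channel with crossover $p\ast D$, with polynomial-time encoding and decoding. Theorems~\ref{t:main} and~\ref{t:ach} apply to this same code.

As a quantizer, $\C_0$ is optimal. By (i) and (ii), a codeword at expected relative distance at most $p\ast D+o(1)$ is found in time $2^{o(n)}$. Under LWE, Theorem~\ref{t:main} with $\C_1=\{0\}$ shows that every polynomial-time algorithm has expected relative distance at least $1/2-o(1)$.

As a component of the superposition scheme, $\C_0$ approaches $R^\ast(D)$ in time $2^{o(n)}$, with a trellis code that has polynomially many states. Under LWE, a polynomial-time encoder needs rate $R(D)$, even with $2^{n/\log n}$ states. For $p=0.1$ and $D=0.005$, these rates are about $0.44$ and $0.95$ bit per symbol.

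The statement about quantization also excludes, whatever the memory of $\C_1$, every efficient encoder for which $c_1+\hat z$ has expected relative weight below a constant smaller than $1/2$. The joint-typicality encoder of \cite{cap} has this property whenever the symbols of $\C_1$ are biased toward zero. The binary dirty paper encoder of \cite{bbcs}, which must quantize a uniform word over $\C_0$, is excluded in the same way.

\subsection{Gaussian Sources}
Let $Y$ and $Z$ be centered Gaussians with variances $P_Y$ and $P_Z$, and let $0<D<P_Z$ bound the mean squared error. The encoder of \cite{cap} scales the source by $\beta=\sqrt{1-D/P_Z}$ and adds a Gaussian dither of variance $D$. It must then approximate, within distortion $D$, a white Gaussian word $w$ of variance
\[
P_W=P_Z+\beta^2P_Y .
\]
The Wyner-Ziv rate is $\frac12\log(P_Z/D)$.

Here the hard code can be linear, as a short consequence of Ajtai's construction \cite{ajtai}. Let $q'$ be the least prime above $n^3$, and let $A\in\Z_{q'}^{\lambda\times n}$ be uniform.

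\emph{SIS assumption}: Given $A$, no probabilistic polynomial-time algorithm finds, with non-negligible probability, a nonzero $u\in\Z^n$ with $Au=0 \bmod q'$ and $\|u\|\leq3n$.

This follows from the worst-case hardness of approximating the shortest independent vectors problem within polynomial factors \cite{ajtai,gpv}.

Let $\Lambda$ be an efficiently constructible lattice with $\kappa\Z^n\subseteq\Lambda\subseteq\Z^n$ for a fixed integer $\kappa$. Up to a constant scaling, which we absorb in the source, this includes the multilevel lattices that come within any fixed gap of the capacity of the unconstrained Gaussian channel \cite{ftc}. Define
\[
\Lambda_0=\{u\in\Lambda: Au=0\bmod q'\}.
\]

\begin{theore}\label{t:gauss}
The lattice $\Lambda_0$ has index $2^{o(n)}$ in $\Lambda$, and any decoder of $\Lambda$ decodes it with no larger maximal error probability. With probability $1-o(1)$, every point of $\Lambda$ is within distance $o(\sqrt n)$ of $\Lambda_0$.

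Assume SIS. Let an efficient encoder choose, before seeing $w$, a set $\C_1$ of $2^{nR_1}$ vectors of norm at most $n$. If it then outputs $c_0\in\Lambda_0$ and $c_1\in\C_1$ with $\E\|w-c_0-c_1\|^2\leq n(D+o(1))$, then
\[
R_1\geq\tfrac12\log(P_W/D)-o(1).
\]
\end{theore}

\emph{Proof}: The index is at most $q'^\lambda$, and the claim about decoding holds for any sublattice.

Let $m=\lceil3\lambda\log q'\rceil=o(n)$, and let $v$ range over the nonzero $0/1$ vectors supported on the first $m$ coordinates. Any two of them are linearly independent modulo $q'$. For large $n$, the vectors $\kappa Av$ are therefore uniform and pairwise independent. By Chebyshev's inequality and the union bound, they cover $\Z_{q'}^\lambda$ except with probability at most $q'^{2\lambda}/(2^m-1)=o(1)$. In that case, each $u\in\Lambda$ has a neighbor $u+\kappa v\in\Lambda_0$ at distance at most $\kappa\sqrt m$.

By Markov's inequality, both $w$ and $w-c_0-c_1$ have norm at most $n$ with probability $1-o(1)$, and then $\|c_0\|\leq3n$. Under SIS it follows that $\Pr(c_0\neq0)=o(1)$. Let $\hat w=c_1$ if $c_0=0$, and $\hat w=0$ otherwise. By the Cauchy-Schwarz inequality,
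\[
\E\|w-\hat w\|^2\leq n(D+o(1))+\sqrt{\E\|w\|^4\,\Pr(c_0\neq0)},
\]
which is $n(D+o(1))$. The converse of the rate-distortion theorem, applied to $\C_1\cup\{0\}$, gives the bound.\hfill$\blacksquare$

Thus $\Lambda_0$ is asymptotically as good as $\Lambda$ for decoding and for exhaustive quantization. Under SIS, an efficient encoder gains nothing from it.

\section{Implementation Issues}\label{s:issues}
An implementation meant to work with any channel code would use $\C_0$ only through $f$ and $\varphi$. The encoder of Theorem~\ref{t:ach} is of this kind. We now bound the cost of all such encoders, with no complexity assumption and no restriction on $\C_1$.

Take a base family $(f,\varphi)$ of gap zero with $M$ indices, and let $0<\epsilon<C$. Put $M'=\lfloor M2^{-\epsilon n}\rfloor$, and let $\sigma$ be a uniformly random function from $\{1,\dots,M'\}$ to $\{1,\dots,M\}$. Let $\sigma^{-1}(j)$ be the least preimage of $j$, or $1$ if there is none. The \emph{random subcode} has encoder $f\circ\sigma$ and decoder $\sigma^{-1}\circ\varphi$. Its error probability exceeds that of the base code by at most $2^{-\epsilon n}$, so it is a family of gap $\epsilon$. A call to its encoder or decoder uses one \emph{lookup} of $\sigma$ or $\sigma^{-1}$.

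\begin{theore}\label{t:bb}
Let $\C_0$ be the random subcode and let $0\leq\tau<\epsilon$. Suppose that $c_0$ is selected by an algorithm that accesses $\sigma$ only through at most $2^{\tau n}$ lookups. Let $\C_1$ be any set with a prefix-free description, where both $\C_1$ and $c_1$ may be chosen with full knowledge of $\sigma$. If the distortion is at most $D+o(1)$, then
\[
R_1\geq R(D)-\tau-o(1).
\]
Rate and distortion are averaged over $\sigma$.
\end{theore}

\emph{Proof}: Condition on the base key and on all coins, so that $W=x-c_0$ is a function of $(x,\sigma)$. Add a final lookup of the selected index, and let $T\leq2^{\tau n}+1$ bound the number of lookups.

Consider a \emph{modified run}. In it, a lookup of $\sigma^{-1}(j)$ is answered by the least preimage of $j$ among the entries of $\sigma$ already inspected in that run, or by $1$ if there is none. During a modified run the uninspected entries stay independent and uniform. Each such answer is therefore wrong with probability at most $M'/M$. The true and modified runs differ with probability at most $T2^{-\epsilon n}=o(1)$.

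Let $O(x)$ be the set of values of $\sigma$ inspected in the modified run on $x$, and let
\[
J(w)=\{j: j\in O(w+f(j))\}.
\]
When the two runs agree, $x=W+f(j)$ for some $j\in J(W)$.

We show that all the sets $J(w)$ are small. Fix $w$ and distinct $j_1,\dots,j_n$. The modified runs on the inputs $w+f(j_i)$ together inspect at most $nT$ entries, each uniform when first inspected. All of $j_1,\dots,j_n$ occur among them with probability at most $(nT/M)^n$. Hence
\[
\E\binom{|J(w)|}{n}\leq\frac{(nT)^n}{n!}\leq(3T)^n .
\]
If $|J(w)|\geq6gnT$, this binomial coefficient is at least $(6gT)^n$. By Markov's inequality and a union bound over the $g^n$ words $w$, all the sets have fewer than $6gnT$ elements, except with probability at most $2^{-n}$.

So, with probability $1-o(1)$, the pair $(W,\sigma)$ confines $x$ to a list of $6gnT$ words. Fano's inequality for lists gives $H(x|W,\sigma)\leq\tau n+o(n)$, that is,
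\[
H(W|\sigma)\geq n(\log g-\tau-o(1)).
\]

Let $L(c)$ be the length of the shortest description of $c\in\C_1$, and put
\[
Q(w)=\sum_{c\in\C_1}2^{-L(c)}d^n(w-c).
\]
For each $\sigma$, Kraft's inequality gives $\sum_wQ(w)\leq1$. Therefore
\[
\E\Big[L(c_1)+\log\frac1{d^n(\hat z)}\Big]\geq\E\log\frac1{Q(W)}\geq H(W|\sigma).
\]
After averaging over the base key and the coins, the left side is at most $n(R_1+H(d)+o(1))$.\hfill$\blacksquare$

For small $\epsilon$ we have $R^\ast(D)+\psi(\sqrt\epsilon)<R(D)-\epsilon$, so Theorems~\ref{t:ach} and~\ref{t:bb} give a sharp threshold. With $2^{\tau n}$ calls and $\tau<\epsilon$, the random subcode saves at most $\tau$ bits per symbol. With $2^{\epsilon n+o(n)}$ calls it saves almost $C$.

One may ask whether Theorem~\ref{t:main} can also be proved without assumptions. Such a proof would establish the existence of one-way functions.

\begin{theore}\label{t:owf}
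Suppose that one-way functions do not exist. For every efficient family with gap $\epsilon<1/4$ and every $\delta>0$, there is an efficient superposition encoder, with the same $\C_1$ as in Theorem~\ref{t:ach}, that has the rate, distortion and decoding guarantees of that theorem along an infinite set of values of $n$.
\end{theore}

\emph{Proof}: We use the theorem of Impagliazzo and Luby \cite{il}. If one-way functions do not exist, then for every polynomial-time function $G_n$ of a random string $\rho$ of polynomial length, there is a probabilistic polynomial-time algorithm $\mathrm{Inv}$ with the following property. For infinitely many $n$, the pair $(G_n(\rho),\mathrm{Inv}(G_n(\rho)))$ is within $n^{-3}$ of $(G_n(\rho),\rho)$ in total variation.

Let $\rho$ generate the key $K$, a uniform position $i$, and the channel output $V=f(I)+\xi$. Let $G_n(\rho)=(K,i,V^{i-1})$. Reading $V_i$ from the output of $\mathrm{Inv}$ gives an approximate next-symbol sampler for the law of $V$ given $K$. Its total variation errors, averaged over key and prefix, sum over $i$ to at most $n^{-2}$. Lemma~\ref{l:move} takes $n$ samples for each $i$. Its run can therefore be coupled with a run that uses an exact sampler, except with probability at most $1/n$.

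By Fano's inequality,
\[
H(V|K)=nH(\nu)+\log M-H(I|V,K)
\]
is at least $n(\log g-\epsilon-o(1))$. Apply the lemma for each key, and define $c_0$, $e$ and $s$ as in the proof of Theorem~\ref{t:ach}. Property (ii) follows from Jensen's inequality. Property (i) holds, jointly with the key, because $\varphi(V)=I$ with probability $1-o(1)$. The rest of that proof uses only these two properties and polynomial time.\hfill$\blacksquare$

Our lower bounds have two limitations. First, the memory bound in Theorem~\ref{t:main} is needed for our construction: a trellis code with $\lceil\ell\log g\rceil$ additional state bits can store the mask and subtract it. Over finite alphabets we handle arbitrary $\C_1$ only in the black-box model. Second, the mask cannot simply be made linear. If a binary base code is spanned by words of weight $o(n/\ell)$, then adding at most $\ell$ of them to any base codeword cancels a linear mask, at a cost of $o(n)$ changed symbols.

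None of this says that Wyner-Ziv coding is hard, or that quantization over a given turbo or low-density parity-check code is hard. It says that an efficient encoder for such a code must use more about it than the existence of a good decoder.

\section{Conclusion}\label{s:concl}
We studied whether an efficiently decodable channel code can always serve in the superposition scheme. Over $\Z_g$, every efficient capacity-achieving code can, given subexponential time. Under LWE, some such codes give a polynomial-time encoder none of the benefit of the side information, with any trellis code within a prescribed sublinear memory. Under SIS, lattices show the same failure for Gaussian sources and a second code of bounded power. The duality between decoding and quantization therefore does not extend to efficient algorithms, under these assumptions. We leave open whether the separation holds for binary linear codes at a fixed noise level, and whether it follows from one-way functions alone.

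\end{document}
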